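# How Many Heads do Deep Transformers Need for In-Context Autoregressive Learning?

Claude

*Autonomous unpublished manuscript*

## Abstract

One layer of linear attention can continue the sequence $s_{t+1}=Ws_t$ without error when the context matrices $W$ are unitary and commute. Sander et al. (2024) showed that, with diagonal weights, this takes one head for each of the $d$ eigenvalues. We ask how many of these heads can be replaced by depth. We prove that, with $L$ layers, $\Theta(d^{1/L})$ heads per layer are necessary and sufficient. The lower bound holds for arbitrary weights, embedding dimension and context length. Slightly below this threshold, no model does noticeably better than predicting zero, for a fixed distribution of commuting matrices. The answer depends on how positions are encoded. The saving requires a separate positional encoding for each head: if the heads share one, $\Theta(d)$ heads remain necessary at every fixed depth. With absolute positional embeddings, three single-head layers suffice.

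## 1 Introduction

Transformers adapt their prediction to the sequence they read. Sander et al. (2024) study this ability on the autoregressive (AR) process $s_{t+1}=Ws_t$, where $W=\mathrm{diag}(\lambda)$ is unitary and changes with each sequence. They characterize the one-layer diagonal linear Transformers with zero loss. These have at least $d$ heads, and in the simplest solution each head estimates one eigenvalue.

This raises a question. Does the task itself require one head per eigenvalue, or does only the one-layer model? One might expect $L$ layers to divide the eigenvalues among them, with $d/L$ heads each. One might also expect two layers to remove the requirement entirely, since the target $s_{T+1}=s_2\odot s_T$ is only quadratic in the input. Neither is correct. The relevant quantity is the number of paths through the heads, which is about $H^L$ for $H$ heads per layer.

**Our contributions are the following.**

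- In §4, we construct a model with zero loss whenever $H^L\ge 2d$. It turns the single example $(s_1,s_2)$ into an orthonormal training set, on which one step of gradient descent is exact.
- In §5, we prove that zero loss requires $d\le 768\,(27(H+1))^L$. We then show that fewer than $c_\varepsilon(d/\log d)^{1/L}$ heads cannot remove even a fraction $\varepsilon$ of the trivial loss, for a suitable distribution of contexts.
- In §6, we determine the effect of the positional encoding, summarized below for large $d$.

| Positional encoding | Heads needed at fixed depth $L$ | Depth needed with $\lfloor\sqrt d\rfloor$ heads |
|---|---|---|
| In the attention matrix, shared by the heads | $\Theta(d)$ | $(1+o(1))\log_3\log d$ |
| In the attention matrix, one per head | $\Theta(d^{1/L})$ | at most $3$ |
| Added to the tokens | $1$ if $L\ge3$ | at most $3$ |

**Notations.** $\mathbb T$ is the unit circle, $[n]=\{1,\dots,n\}$, and $\mathbf 1$ is the all-ones vector. Powers of vectors and the product $\odot$ are taken entrywise. We identify $\mathbb C^d$ with $\mathbb R^{2d}$, assume $d\ge2$, and write $\langle\cdot|\cdot\rangle$ for the real dot product. We denote by $\|M\|_{(R)}$ the Frobenius distance from $M$ to the matrices of rank at most $R$. It satisfies
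$$\|M+M'\|_{(R+R')}\le\|M\|_{(R)}+\|M'\|_{(R')}.\tag{1}$$

## 2 Background and previous works

**In-context autoregressive learning.** Von Oswald et al. (2023) showed that attention on augmented tokens $(0,s_t,s_{t-1})$ can perform a step of gradient descent. Sander et al. (2024) proved this step optimal for a structured layer, and Zheng et al. (2024) analyzed the training dynamics. Sander and Peyré (2025) constructed two-head models whose error vanishes as depth and context length grow. Cole et al. (2025) separated one layer from logarithmic depth for noisy systems. None of these works bounds the number of heads of a deep model from below.

**Number of heads.** Lower bounds for a single layer are given by Amsel et al. (2024), Mousavi-Hosseini et al. (2025), Yu et al. (2026) and Rajaraman et al. (2026). For deep softmax models on a retrieval task, Yu et al. conjecture a threshold governed by the product $LH$. Our model and task differ from theirs. Chen et al. (2024) prove multi-layer bounds on the product of head count, head dimension and precision. The preprint arXiv:2612.43344 studies head counts of looped layers at a fixed value width. Here, width and precision are unlimited and the layers are untied.

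**Depth of linear attention.** Depth lower bounds for linear attention commonly use its polynomial structure (Gatmiry et al., 2024; Zhou et al., 2025; arXiv:2612.06913). Degree alone gives nothing for our quadratic target. We combine it with the expansion of an attention network into paths, due to Dong et al. (2021) and Elhage et al. (2021). Our treatment of shared encodings uses a rank that is cubed at each layer, in the spirit of Levine et al. (2020).

**Polynomial method.** We borrow symmetrization from Minsky and Papert (1969), and its combination with Markov's inequality from Nisan and Szegedy (1994). For a single matrix, Lemma 1(i) below is a form of the lemma of Odlyzko (1988). We need it uniformly over a family of matrices.

## 3 Deep Linear Attention for AR Processes

**Token encoding.** As in Sander et al. (2024), $s_1=\mathbf 1$ and $W=\mathrm{diag}(\lambda)$ with $\lambda\in\mathbb T^d$, so that $s_t=\lambda^{t-1}$. In real coordinates, these matrices are commuting rotations of $\mathbb R^{2d}$. We embed the tokens as
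$$e^0_t=Es_t+g\in\mathbb R^m,$$
where $E$ is real-linear and the bias $g$ does not depend on $t$.

**Model.** For $1\le\ell\le L$ and $1\le t\le T$, let
$$e^\ell_t=e^{\ell-1}_t+\sum_{h=1}^H\sum_{t'=1}^T\mathcal A^{\ell,h}_{t,t'}\,B^{\ell,h}e^{\ell-1}_{t'},\qquad \mathcal A^{\ell,h}_{t,t'}=P^{\ell,h}_{t,t'}\,\langle e^{\ell-1}_{t'}|A^{\ell,h}e^{\ell-1}_t\rangle .\tag{2}$$
The matrices $A^{\ell,h},B^{\ell,h}\in\mathbb R^{m\times m}$ and the positional encodings $P^{\ell,h}\in\mathbb R^{T\times T}$ are arbitrary. The prediction is $\mathcal T_\theta(s_{1:T})=Oe^L_\tau$, with $O\in\mathbb C^{d\times m}$ and $\tau\in[T]$.

The model is *causal* if $\tau=T$ and every $P^{\ell,h}$ is lower triangular. A layer is *shared* if $P^{\ell,h}$ does not depend on $h$. All our constructions are causal, and none of our lower bounds assumes causality.

**Loss.** For a distribution $\mathcal W$ on $\mathbb T^d$, let
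$$\mathcal L_{\mathcal W}(\theta)=\mathbb E_{\lambda\sim\mathcal W}\|\mathcal T_\theta(s_{1:T})-s_{T+1}\|^2 .$$
Predicting zero has loss $d$.

**Definition 1 (Exact model).** A model is *exact* at length $T$ if its loss is zero for the uniform distribution. By continuity, it is then correct for every $\lambda\in\mathbb T^d$. We let $H^*(d,L)$ be the least $H$ for which some model (2), of any embedding dimension, is exact at some length.

**Remark 1.** A complex head is a sum of two real heads with the same positional encoding. The one-layer model on non-augmented tokens of Sander et al. is therefore a shared layer (2), with $g=0$ and $\tau=T-1$. A bias is needed to read the output at $\tau=T$. Indeed, if $g=0$, replacing $W$ by $-W$ multiplies $e^\ell_t$ by $(-1)^{t-1}$ and the target by $(-1)^T$.

## 4 In-context mapping with synthetic examples

The context contains the pair $(s_1,Ws_1)$. Applying a diagonal matrix to both members gives another pair of the form $(x,Wx)$, because $W$ is diagonal. Attention heads can create such pairs and store them at different positions.

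**Proposition 1 (Depth replaces heads).** *If $H^L\ge2d$, there is a causal model with $L$ layers, $H$ heads and embedding dimension $O(dL)$ that is exact at every length $T\ge2d+1$.*

*Proof sketch.* Each of the first $L-1$ layers splits every stored pair into $H$ pairs. The last layer splits once more and obtains the pairs $(x_j,Wx_j)$, where $(x_j)$ is the canonical basis of $\mathbb R^{2d}$. It outputs $\sum_j\langle x_j|s_T\rangle Wx_j=Ws_T$. ∎

Appendix A.1 gives the weights. The in-context mapping is $\Gamma=\sum_j(Wx_j)x_j^\top=W$. This is one gradient step of size one, started at zero, on the objective $X\mapsto\frac12\sum_j\|Wx_j-Xx_j\|^2$. The construction thus combines the two mechanisms found by Sander et al.: the heads separate the coordinates, and a gradient step reassembles them.

## 5 Lower bounds on the number of heads

Counting paths does not by itself give a lower bound. The coefficient of a path depends on the input, and a long context typically spans the whole space. For instance, the Cayley–Hamilton theorem writes $s_{T+1}$ as a scalar combination of past tokens, with coefficients of degree up to $d$ in $\lambda$. We must show that few paths and low degree are incompatible.

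Our main tool says that one random binary vector detects every matrix of large rank in a family with few parameters.

**Lemma 1 (One probe for a whole family).** *Let $\sigma\mapsto(M_\sigma,c_\sigma)\in\mathbb C^{d\times d}\times\mathbb C^d$ be a polynomial map on $\mathbb R^K$ of degree at most $\delta$, with $K,\delta\ge1$. Let $v\in\{0,1\}^d$ have independent Bernoulli$(p)$ entries, where $1/p\ge2$ is an integer. For $0<\eta\le1$ and a suitable absolute constant $C_0$, set*
$$R_0=\frac{6K\delta}{p^2},\qquad R_1=\Big\lceil\frac{C_0K\log(2d\delta/p)}{p\,\eta^3}\Big\rceil .$$
*Each of the following events has probability at least $1-p^{2K}$.*

*(i) For all $\sigma$, if $M_\sigma v+c_\sigma=0$ then $\operatorname{rank}M_\sigma\le R_0$.*

*(ii) For all $\sigma$, $\;p(1-p)\|M_\sigma\|_{(R_1)}^2\le(1+\eta)^3\|M_\sigma v+c_\sigma\|^2$.*

The lemma is proved in Appendix A.2. It requires no bound on the coefficients, which is what allows unbounded weights below.

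### 5.1 Zero loss

**Proposition 2 (Head–depth law).** *Every exact model satisfies $d\le768\,(27(H+1))^L$. Together with Proposition 1, this gives*
$$H^*(d,L)=\Theta(d^{1/L}),$$
*with constants independent of $d$ and $L$.*

*Proof sketch.* Color the coordinates at random and consider contexts that are constant on each color. All paths contribute matrices from one space of dimension $O((H+1)^L)$. A finite difference over $3^L$ colors writes the identity as a sum of $3^L$ matrices from this space. Exactness forces each of them to nearly annihilate the indicator of a color, in the sense of mapping it into a small subspace. Lemma 1 then bounds their ranks on a common set of columns. ∎

The complete argument is in Appendices A.3 and A.4.

In particular, single-head models have optimal depth $\Theta(\log d)$. For the upper bound, take $H=2$ in Proposition 1 and run the two heads of each layer one after the other.

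### 5.2 Beating the zero predictor

Zero loss is a demanding requirement. The threshold barely moves if we only ask for a small improvement over predicting zero.

**Proposition 3 (All or nothing).** *For every $\varepsilon\in(0,1)$ there is $c_\varepsilon>0$ with the following property. For all $d$ and $L$, there is a distribution $\mathcal W^\star$ on $\mathbb T^d$, depending only on $(d,L,\varepsilon)$, such that every model with*
$$H<c_\varepsilon\,(d/\log d)^{1/L}$$
*satisfies $\mathcal L_{\mathcal W^\star}(\theta)>(1-\varepsilon)d$, at every context length.*

We prove this in Appendix A.5. Under $\mathcal W^\star$, the optimal loss therefore falls from almost $d$ to zero while $H$ changes by a factor $O_\varepsilon((\log d)^{1/L})$. The same holds for the worst-case error over $\lambda$.

The distribution $\mathcal W^\star$ has repeated eigenvalues, and it cannot be replaced by the uniform distribution. For uniform $\lambda$, the single-head gradient step of Sander et al. (2024, §4) has loss $O(d^2/T)$, and its augmented tokens cost one more layer.

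**Remark 2.** The proofs of Propositions 2 and 3 only use that $\mathcal A^{\ell,h}$ is quadratic in the input of the layer. They remain valid if $A^{\ell,h}$ depends on $(t,t')$, as it does with rotary encodings.

## 6 Role of the positional encoding

### 6.1 Shared positional encoding

In Proposition 1, different heads write to different positions. Sander et al. use a single encoding for all heads. This restriction has a large cost.

**Proposition 4 (Shared layers).** *Suppose that the first $k$ layers are shared, where $0\le k<L$. There are an absolute constant $C$, and a constant $C_\varepsilon$ depending only on $\varepsilon$, such that:*

*(i) if the model is exact, then $d\le C^{L3^k}H^{L-k}$;*

*(ii) if $\mathcal L_{\mathcal W^\star}(\theta)\le(1-\varepsilon)d$, then $d/\log d\le C_\varepsilon^{L3^k}H^{L-k}$.*

*Proof sketch.* When $W$ has few distinct eigenvalues, the tokens form a matrix of low rank. The attention matrices of a shared layer then span a small space, however many heads there are. The layer acts like one with few heads, and it roughly cubes the rank. ∎

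Appendix A.5 contains the proof. Taking $k=L-1$ shows that shared models need $\Omega(d)$ heads at every fixed depth, while $2d$ heads suffice in one layer. The linear requirement found by Sander et al. thus survives non-diagonal weights, arbitrary width and any constant number of layers. The next result gives the depth at which it disappears.

**Proposition 5 (Optimal depth with a shared encoding).** *Let $L^*_{\rm sh}(d,H)$ be the least depth of an exact model with $H$ heads in which all layers are shared. As $H\to\infty$, uniformly in $d\ge H^2$,*
$$L^*_{\rm sh}(d,H)=(1+o(1))\Big(\frac{\log d}{\log H}+\log_3\log H\Big).$$

The proof is given in Appendix A.6. The second term is the number of layers the model spends building one-hot codes for about $H$ positions.

### 6.2 Absolute positional embeddings

The lower bounds use that the bias $g$ is the same at every position. This assumption is necessary.

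**Proposition 6 (Absolute embeddings).** *If the embedding is $e^0_t=Es_t+g_t$ with a position-dependent bias, then a causal model with three single-head layers and embedding dimension $O(d)$ is exact at every length $T\ge4d+1$.*

Appendix A.7 gives the construction. Three layers thus need one head with absolute embeddings, but $\Omega(d^{1/3})$ heads with multiplicative or rotary encodings.

## Conclusion

We determined how many heads a deep linear Transformer needs to learn commuting AR processes in-context. With one positional encoding per head, the layers multiply their head counts, and the answer is $\Theta(d^{1/L})$. With a shared encoding, the answer is $\Theta(d)$ at every fixed depth. Up to a logarithmic factor, the same thresholds govern any noticeable improvement over predicting zero in the worst case.

**Future work.** These results concern expressivity, and we do not know whether training finds the solution of Proposition 1. The constants in the lower bounds are large, so the bounds are informative only in high dimension. The proofs do not cover softmax, normalization or feedforward layers. We also leave open whether the factor $\log d$ in Proposition 3 can be removed.

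## References

- Amsel, N., Yehudai, G., Bruna, J. (2024). On the benefits of rank in attention layers. arXiv:2407.16153.
- Chen, L., Peng, B., Wu, H. (2024). Theoretical limitations of multi-layer Transformer. arXiv:2412.02975.
- Cole, F., Zhao, Y., Lu, Y., Zhang, T. (2025). In-context learning of linear dynamical systems with Transformers: approximation bounds and depth-separation. arXiv:2502.08136.
- Dong, Y., Cordonnier, J.-B., Loukas, A. (2021). Attention is not all you need. ICML.
- Elhage, N., et al. (2021). A mathematical framework for Transformer circuits.
- Gatmiry, K., et al. (2024). On the role of depth and looping for in-context learning with task diversity. arXiv:2410.21698.
- Ledoux, M. (2001). *The Concentration of Measure Phenomenon.* AMS.
- Levine, Y., et al. (2020). Limits to depth efficiencies of self-attention. NeurIPS.
- Minsky, M., Papert, S. (1969). *Perceptrons.* MIT Press.
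- Morgan, A., Sommese, A. (1987). A homotopy for solving general polynomial systems that respects m-homogeneous structures. Appl. Math. Comput. 24.
- Mousavi-Hosseini, A., Sanford, C., Wu, D., Erdogdu, M. (2025). When do Transformers outperform feedforward and recurrent networks? arXiv:2503.11272.
- Nisan, N., Szegedy, M. (1994). On the degree of Boolean functions as real polynomials. Comput. Complexity 4.
- Odlyzko, A. (1988). On subspaces spanned by random selections of ±1 vectors. J. Combin. Theory A 47.
- Pollack, R., Roy, M.-F. (1993). On the number of cells defined by a set of polynomials. C. R. Acad. Sci. Paris 316.
- Rajaraman, R., Sundaram, R., Tesfaye, A. (2026). The head complexity of Boolean functions in single-layer attention. arXiv:2609.04046.
- Sander, M., Giryes, R., Suzuki, T., Blondel, M., Peyré, G. (2024). How do Transformers perform in-context autoregressive learning? ICML. arXiv:2402.05787.
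- Sander, M., Peyré, G. (2025). Towards understanding the universality of Transformers for next-token prediction. ICLR. arXiv:2410.03011.
- von Oswald, J., et al. (2023). Uncovering mesa-optimization algorithms in Transformers. arXiv:2309.05858.
- Warren, H. (1968). Lower bounds for approximation by nonlinear manifolds. Trans. AMS 133.
- Yu, P., Jiang, H., Bao, Z., Yu, R., Li, Q. (2026). The effect of attention head count on Transformer approximation. ICLR. arXiv:2510.06662.
- Zheng, C., et al. (2024). On mesa-optimization in autoregressively trained Transformers. NeurIPS. arXiv:2405.16845.
- Zhou, Y., Wang, Y., Goel, S., Zhang, A. (2025). Why and when do Transformers fail to forecast time series in-context? arXiv:2510.09776.
- *Equivariance and minimum head counts in looped self-attention.* arXiv:2612.43344.
- *Lie generation and optimal-depth representation for unnormalized linear attention.* arXiv:2612.06913.

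## A Proofs

We use four classical results.

- **Bihomogeneous Bézout bound** (Morgan and Sommese, 1987). Consider $d+K$ polynomial equations on $\mathbb C^d\times\mathbb C^K$, of degrees at most $(a_i,b_i)$ in the two groups of variables. The number of isolated solutions is at most the coefficient of $\alpha^d\beta^K$ in $\prod_i(a_i\alpha+b_i\beta)$.
- **Sign patterns** (Warren, 1968; Pollack and Roy, 1993). A list of $s$ real polynomials of degree at most $D$ in $K$ variables takes at most $(O(sD))^K$ sign patterns in $\{-,0,+\}^s$.
- **Talagrand's inequality** (Ledoux, 2001, Ch. 4). If $f$ is convex and $1$-Lipschitz on $[0,1]^d$ and $v$ has independent coordinates in $[0,1]$, then $\mathbb P(|f(v)-\mathrm{median}|\ge t)\le4e^{-t^2/4}$.
- **Markov's inequality.** A real polynomial of degree at most $D$ satisfies $\max_{[0,r]}|f'|\le\frac{2D^2}{r}\max_{[0,r]}|f|$.

### A.1 Proof of Proposition 1

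The embedding contains the constant $1$, the token $s_t$, and registers initialized at zero. Each layer writes to a new register. Thanks to the constant, the dot product of a head can be set to $1$. Unspecified entries of the positional encodings are zero.

Let $x_0,\dots,x_{2d-1}$ be the canonical real basis of $\mathbb C^d$. Then $Wx_j=\mu_jx_j$, where $\mu_j$ is a coordinate of $\lambda=s_2$. Let $u_j\in(\mathbb R\times\mathbb C)^{2d}$ equal $(1,\mu_j)$ in factor $j$ and zero elsewhere. There are fixed real-linear maps $\mathsf K,\mathsf V$ with $\mathsf Ku_j=x_j$ and $\mathsf Vu_j=Wx_j$.

Write indices in base $H$ as $j=\sum_{\ell=1}^Lj_\ell H^{L-\ell}$, and number the heads $0,\dots,H-1$. Let $\Pi_{\ell,h}$ be the projector on the factors with $j_\ell=h$. Let $\mathcal J_\ell$ be the set of multiples of $H^{L-\ell}$ in $[0,2d)$. For $a\in\mathcal J_\ell$, let $U^\ell_a$ be the sum of the $u_j$ such that $j$ and $a$ have the same first $\ell$ digits. Then $U^L_a=u_a$ and, for $a\in\mathcal J_{\ell-1}$,
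$$\Pi_{\ell,h}U^{\ell-1}_a=U^\ell_{a+hH^{L-\ell}},\tag{3}$$
where the right side is zero if its index is at least $2d$.

The vector $U^0_0=\sum_ju_j$ is a linear function of $e^0_2$. We treat this function as register $0$. For $1\le\ell<L$, head $h$ of layer $\ell$ has dot product $1$, and its value is $\Pi_{\ell,h}$ applied to register $\ell-1$. We set
$$P^{\ell,h}_{t,t'}=1\quad\text{if } t'-2\in\mathcal J_{\ell-1}\text{ and }t=t'+hH^{L-\ell}\le2d+1.$$
This encoding is causal. By (3), register $\ell$ holds $U^\ell_a$ at position $a+2$ for each $a\in\mathcal J_\ell$.

In layer $L$, all heads use $P_{t,t'}=1$ if $t'\le t$ and $t'-2\in\mathcal J_{L-1}$. Head $h$ has query $s_t$. Its key and value are $\mathsf K\Pi_{L,h}$ and $\mathsf V\Pi_{L,h}$ applied to register $L-1$. For $T\ge2d+1$, each $u_j$ occurs exactly once by (3), so the output is $\sum_j\langle x_j|s_T\rangle Wx_j=s_{T+1}$. ∎

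### A.2 Proof of Lemma 1

**Part (i).** Put $R=R_0$. Call $v$ *bad* if some $\sigma_v$ satisfies $M_{\sigma_v}v+c_{\sigma_v}=0$ and $\operatorname{rank}M_{\sigma_v}\ge R$. We may assume that a bad vector exists. There are finitely many, so a generic $U\in\mathbb C^{R\times d}$ gives $\operatorname{rank}(UM_{\sigma_v})=R$ for all of them.

Extend the polynomial map to $\mathbb C^K$ and define
$$\Omega=\{\sigma\in\mathbb C^K:\operatorname{rank}(UM_\sigma)=R\},\qquad Y=\{(x,\sigma)\in\mathbb C^d\times\Omega:U(M_\sigma x+c_\sigma)=0\}.$$
The set $Y$ is an affine bundle over the nonempty Zariski-open set $\Omega$. It is therefore irreducible, of dimension $d-R+K$. Let $X$ be the closure of its projection to $\mathbb C^d$. Then $X$ is irreducible, contains every bad vector, and has dimension $d-R+i$ for some $0\le i\le K$.

We first bound its degree. A generic system of $d-R+i$ affine equations in $x$ meets $X$ in $\deg X$ points. Above each of them, the fiber of $Y$ is nonempty and has pure dimension $K-i$. Adding $K-i$ generic affine equations in $\sigma$ leaves a finite nonempty set in each fiber. Since $\Omega$ is open, these points are isolated solutions of the system formed by the affine equations and $U(M_\sigma x+c_\sigma)=0$. The Bézout bound, applied to $\alpha^{d-R+i}\beta^{K-i}(\alpha+\delta\beta)^R$, gives
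$$\deg X\le\binom Ri\delta^i\le(eR\delta/K)^K.$$

Next, every irreducible $X\subset\mathbb C^d$ of codimension $c$ satisfies $\mathbb P(v\in X)\le(1-p)^c\deg X$. This follows by induction on $d$:

- If $x_1$ is constant on $X$, then $v_1$ takes this value with probability at most $1-p$, and $X$ has codimension $c-1$ in the corresponding hyperplane.
- Otherwise, the components of each slice $x_1=0$ or $x_1=1$ have codimension $c$ in that hyperplane, and their degrees sum to at most $\deg X$.

In our case $c\ge R-K$. Using $e^{-s}\le24/s^4$, we obtain
$$\mathbb P(v\text{ is bad})\le(eR\delta/K)^Ke^{-p(R-K)}\le\big(6e^2\delta^2p^{-2}e^{-6\delta/p}\big)^K\le p^{2K}.$$

**Part (ii).** Let $\varsigma^2=p(1-p)$, $x=(v-p\mathbf 1,1)\in\mathbb R^{d+1}$ and $G_\sigma=[M_\sigma,\;pM_\sigma\mathbf 1+c_\sigma]$. Then $G_\sigma x=M_\sigma v+c_\sigma$. For $\gamma\in\mathbb R$, define
$$Q=Q_{\gamma,\sigma}=I-(I+\gamma^2G_\sigma^*G_\sigma)^{-1}.$$
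We have $0\preceq Q\preceq I$, $Q\preceq\gamma^2G_\sigma^*G_\sigma$ and $\mathbb E\,x^\top Qx\ge\varsigma^2\operatorname{Tr}Q$.

The function $v\mapsto\|Q^{1/2}x\|$ is convex and $1$-Lipschitz. By Talagrand's inequality, its $L^2$ distance to its median is at most $4$. Hence, for fixed $Q$,
$$\mathbb P\big(\|Q^{1/2}x\|\le\varsigma\sqrt{\operatorname{Tr}Q}-4-t\big)\le4e^{-t^2/4}.\tag{4}$$

The real and imaginary parts of the entries of $Q$ lie in $[-1,1]$. They are rational functions of $(\gamma,\sigma)$ of degree $O(d\delta)$, with a positive denominator. Compare each of them with every point of a grid of mesh $\frac12(d+1)^{-2}$, and keep one matrix $Q$ for each resulting sign pattern. This gives $(2d\delta)^{O(K)}$ matrices, and every $Q$ is within $(d+1)^{-2}$ of one of them in each entry. Such a change moves $x^\top Qx$ and $\operatorname{Tr}Q$ by at most $1$.

A union bound in (4) now gives, with probability at least $1-p^{2K}$ and for all $(\gamma,\sigma)$,
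$$\varsigma\sqrt{\operatorname{Tr}Q}\le|\gamma|\,\|G_\sigma x\|+\Delta,\qquad\Delta^2=O\big(K\log(2d\delta/p)\big).$$

Fix $\sigma$ and $\xi>\|G_\sigma x\|$, and choose $\gamma=\Delta/(\eta\xi)$. Then
$$\varsigma^2\operatorname{Tr}Q\le(1+\eta)^2\gamma^2\xi^2=(1+\eta)^2\Delta^2/\eta^2.$$
Let $\mu_i$ be the eigenvalues of $\gamma^2G_\sigma^*G_\sigma$, so that $\operatorname{Tr}Q=\sum_i\mu_i/(1+\mu_i)$. At most $(1+\eta)\operatorname{Tr}Q/\eta\le R_1$ of them exceed $\eta$, and the others sum to at most $(1+\eta)\operatorname{Tr}Q$. Therefore
$$\varsigma^2\|M_\sigma\|^2_{(R_1)}\le\varsigma^2\|G_\sigma\|^2_{(R_1)}\le(1+\eta)^3\xi^2.$$
Letting $\xi$ decrease to $\|G_\sigma x\|$ finishes the proof. ∎

### A.3 Contexts with repeated eigenvalues

Fix a model whose first $k$ layers are shared, with $0\le k<L$, and fix integers $n,r\ge1$. Give each coordinate in $[d]$ an independent color. The color is $0$ with probability $r/(n+r)$, and is each $b\in[n]$ with probability $1/(n+r)$.

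Let $v_b$ be the indicator vector of color $b$, let $\Pi=\mathrm{diag}(v_0)$, and let $d_0=\operatorname{rank}\Pi$. For $y\in\mathbb T^n$, consider the context $\lambda=v_0+\sum_{b\in[n]}y_bv_b$. Its tokens are
$$s_t=\mathbf 1+\sum_{b\in[n]}(y_b^{t-1}-1)v_b.\tag{5}$$

Freeze all attention matrices at their values on this input. The model becomes a real-linear map $\mathcal F_y:(\mathbb R^m)^T\to\mathbb C^d$ of the embedded sequence. For $z\in\mathbb T$, define a complex matrix $N(z,y)$ by its action on $x\in\mathbb R^d$, and define a vector $c(y)$:
$$N(z,y)x=(z^T-1)x-\mathcal F_y\big[\big(E((z^{t-1}-1)x)\big)_t\big],\qquad c(y)=\mathbf 1-\mathcal F_y\big[(E\mathbf 1+g)_t\big].$$
They have three properties.

**(F1)** By (5), the error $\rho(y)=s_{T+1}-\mathcal T_\theta(s_{1:T})$ equals $c(y)+\sum_{b\in[n]}N(y_b,y)v_b$.

**(F2)** For fixed $y$, the matrix $N(z,y)-z^TI$ only contains powers $z^i$ with $|i|<T$. Hence $\mathbb E_z[z^{-T}N(z,y)]=I$ for $z$ uniform on $\mathbb T$.

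**(F3)** Fix $z$, a set $S\subset[n]$, and the entries of $y$ outside $S$. For $\xi\in\{0,1\}^S$, put $y_b=z^{\xi_b}$ on $S$. Then $N(z,y)$ is a polynomial in $\xi$ of degree less than $3^L$.

To check (F3), note that the tokens (5) are affine in $\xi$. By induction, $e^\ell$ has degree at most $3^\ell$ and $\mathcal A^{\ell,h}$ has degree at most $2\cdot3^{\ell-1}$. So $\mathcal F_y$ has degree at most $\sum_\ell2\cdot3^{\ell-1}=3^L-1$.

**Lemma 2.** *Let $J=4(2n+2)^{3^k-1}(H+1)^{L-k}$. There are $J$ matrix-valued polynomials of degree at most $k$ in a parameter $\sigma\in\mathbb R^J$, which do not depend on the coloring, whose complex span $\mathcal M_\sigma$ has the following property. For every coloring there is $\sigma$ such that $N(z,y)\in\mathcal M_\sigma$ and $c(y)\in\mathcal M_\sigma\mathbf 1$ for all $z$ and $y$.*

*Proof.* Fix a coloring. We claim that, for $0\le\ell\le k$,
$$e^\ell_t=\sum_{\alpha=1}^{\nu_\ell}f_\alpha(t,y)\,x_\alpha,\qquad\nu_0=2n+1,\quad\nu_\ell=\nu_{\ell-1}+\nu_{\ell-1}^3,$$
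with real scalars $f_\alpha(t,y)$ and vectors $x_\alpha$ independent of $t$ and $y$. For $\ell=0$, take the vectors $E\mathbf 1+g$, $Ev_b$ and $E(\mathrm iv_b)$.

Assume the claim for $\ell-1$, and let $P^\ell$ be the shared encoding. Define
$$\sigma^{\ell,h}_{\alpha\beta}=\langle x_\beta|A^{\ell,h}x_\alpha\rangle,\qquad B^\ell_{\alpha\beta}=\sum_h\sigma^{\ell,h}_{\alpha\beta}B^{\ell,h}.$$
These do not depend on $y$, and
$$\sum_h\mathcal A^{\ell,h}_{t,t'}B^{\ell,h}=\sum_{\alpha,\beta}f_\alpha(t,y)P^\ell_{t,t'}f_\beta(t',y)\,B^\ell_{\alpha\beta}.\tag{6}$$
Adding the vectors $B^\ell_{\alpha\beta}x_\gamma$ to the list proves the claim for $\ell$. The recursion gives $\nu_\ell+1\le(2n+2)^{3^\ell}$.

Now expand $\mathcal F_y$ into paths, using (6) in the first $k$ layers. A path $\omega$ chooses the identity or some $B^\ell_{\alpha\beta}$ in each layer $\ell\le k$. It chooses the identity or some $B^{\ell,h}$ in each later layer. Let $B_\omega$ be the product of its choices. The number of paths is
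$$(H+1)^{L-k}\prod_{\ell\le k}(1+\nu_{\ell-1}^2)\le J/4.$$
Each $B_\omega$ is a polynomial of degree at most $k$ in the numbers $\sigma^{\ell,h}_{\alpha\beta}$, with coefficients determined by the weights. There are $H\sum_{\ell\le k}\nu_{\ell-1}^2\le J$ such numbers, because $k<L$.

For $x\in\mathbb R^d$, put $E_1x=Ex$ and $E_2x=E(\mathrm ix)$. Fix a linear map $E_0$ with $E_0\mathbf 1=E\mathbf 1+g$. For any scalars $f_t$ and any $x\in\mathbb R^m$, the vector $\mathcal F_y[(f_tx)_t]$ is a combination of the vectors $OB_\omega x$, with coefficients independent of $x$. So the identity and the matrices $OB_\omega E_i$, $i=0,1,2$, span a space with the required property. There are at most $1+3J/4\le J$ of them. ∎

For $b\in[n]$, define the subspace
$$Z_{\sigma,b}=\mathcal M_\sigma\mathbf 1+\sum_{a\in[n]\setminus\{b\}}\mathcal M_\sigma v_a .$$

**Lemma 3.** *Let $R_0,R_1$ be as in Lemma 1, with $K=(2n+3)J$, $\delta=k+1$ and $p=1/(r+1)$. Each of the following holds with probability at least $1-np^{2K}$ over the coloring, simultaneously for all $\sigma$, all $b\in[n]$ and all $M\in\mathcal M_\sigma$.*

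*(i) If $Mv_b\in Z_{\sigma,b}$, then $\operatorname{rank}(M\Pi)\le R_0$.*

*(ii) $p(1-p)\|M\Pi\|^2_{(R_1)}\le(1+\eta)^3\operatorname{dist}(Mv_b,Z_{\sigma,b})^2$.*

*Proof.* Fix $b$ and condition on the vectors $v_a$ with $a\in[n]\setminus\{b\}$. This determines $\Pi'=\mathrm{diag}(v_0+v_b)$. On the support of $\Pi'$, the entries of $v_b$ are independent Bernoulli$(p)$. Complete them with independent dummy entries to a Bernoulli vector $v$, so that $v_b=\Pi'v$.

Consider the pairs $(M\Pi',c)$ with $M\in\mathcal M_\sigma$ and $c\in Z_{\sigma,b}$. They form a polynomial family of degree at most $k+1$ that does not depend on $v$. Its parameters are $\sigma$ and the complex coefficients of $n+1$ elements of $\mathcal M_\sigma$, which makes $K$ real parameters. Apply Lemma 1, use $M\Pi=M\Pi'\Pi$, and take a union bound over $b$. ∎

### A.4 Proof of Proposition 2

Take $k=0$, $r=1$ and $n=3^L$. The spaces $\mathcal M$ and $Z_b$ then do not depend on $\sigma$. We have $p=1/2$, $K=4(2n+3)(H+1)^L$ and $R_0=24K$.

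For $S\subset[n]$, let $y^S$ equal $z$ on $S$ and $1$ elsewhere, and put
$$X_S=\mathbb E_z\big[z^{-T}N(z,y^S)\big]\in\mathcal M.$$
By (F2), $X_\emptyset=I$. By (F3), $X_S$ has degree less than $n$ in the indicator of $S$, so $\sum_S(-1)^{|S|}X_S=0$. Grouping the nonempty sets by their least element gives
$$I=\sum_{b=1}^nM_b,\qquad M_b=-\sum_{S:\,\min S=b}(-1)^{|S|}X_S.$$

The model is exact, so $\rho(y^S)=0$. Multiplying (F1) by $z^{-T}$ and averaging gives $X_S\sum_{a\in S}v_a\in\mathcal M\mathbf 1$. Hence $X_Sv_b\in Z_b$ for $b\in S$, and so $M_bv_b\in Z_b$. On the event of Lemma 3(i),
$$d_0\le\sum_b\operatorname{rank}(M_b\Pi)\le nR_0.$$

This event fails with probability at most $n4^{-K}\le1/(2n+2)$, and $\mathbb E\,d_0=d/(n+1)$. It follows that $d/(2n+2)\le nR_0$. Since $n\ge3$,
$$d\le96\,n(2n+2)(2n+3)(H+1)^L\le768\,n^3(H+1)^L.$$
This is the stated inequality, and it gives $H^*(d,L)\ge c\,d^{1/L}$ for an absolute constant $c>0$. Proposition 1 gives $H^*(d,L)\le\lceil(2d)^{1/L}\rceil\le4d^{1/L}$. ∎

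### A.5 Proof of Propositions 3 and 4

Proposition 3 is the case $k=0$ of Proposition 4(ii). We treat both parts of Proposition 4 together, taking $\varepsilon=1/2$ for part (i). Set
$$\eta=\varepsilon/10,\qquad D=3^L,\qquad\kappa=\lceil5D^2/\eta\rceil,\qquad r=\kappa^3,\qquad n=\kappa^4.$$
The finite difference of A.4 would amplify errors too much. We replace it by an extrapolation that hardly amplifies them.

**Step 1: extrapolation.** Let $m_1=n-r+1$ and $m_j=1$ for $2\le j\le r$, and put $a_j=\sqrt{n/m_j}$. We claim that there are real numbers $w_1,\dots,w_r$ such that
$$\sum_j|w_j|\le1+\eta,\qquad f(0)=\sum_{j=1}^r\frac{w_j}{a_j}f(j)\quad\text{whenever }\deg f\le D.\tag{7}$$

Suppose that a real polynomial of degree at most $D$ satisfies $|f(j)|\le a_j$ for all $j\in[r]$, and let $\Lambda=\max_{[0,r]}|f|$. Markov's inequality gives $|f'|\le2D^2\Lambda/r\le\Lambda/2$ on $[0,r]$. Every point of this interval is within $1$ of $[r]$, so $\Lambda\le\sqrt n+\Lambda/2$. Therefore
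$$|f(0)|\le a_1+\frac{4D^2\sqrt n}{r}\le1+\frac1\kappa+\frac{4D^2}\kappa\le1+\eta.$$
The linear form $(f(j)/a_j)_j\mapsto f(0)$ thus has norm at most $1+\eta$ for the sup norm. Its Hahn–Banach extension to $\mathbb R^r$ gives (7).

**Step 2: the distribution.** For $0\le j\le r$, define an expectation $\mathbb E_j$ as follows. Draw a uniform permutation $\pi$ of $[n]$ and an independent uniform $z\in\mathbb T$. Set $y_{\pi(i)}=z$ for $i\le j$ and $y_{\pi(i)}=1$ for $j<i\le r$. Draw the remaining entries of $y$ independently and uniformly on $\mathbb T$.

To sample from $\mathcal W^\star$, draw a coloring as in A.3. Independently, draw $j\in[r]$ with probability proportional to $|w_j|$, and then draw $y$ as above. The context is $\lambda=v_0+\sum_by_bv_b$. This law depends only on $(d,L,\varepsilon)$.

**Step 3: decomposing the identity.** Fix a coloring and the parameter $\sigma$ given by Lemma 2. Let $F(j)=\mathbb E_j[z^{-T}N(z,y)]$. For $j=0$, $y$ is independent of $z$, so $F(0)=I$ by (F2).

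Condition on $z$, on the set $S=\pi([r])$ and on $y$ outside $S$. The law of these variables does not depend on $j$. The indicator $\xi$ of $\pi([j])$ is then uniform among the vectors of $\{0,1\}^S$ with $j$ ones. A product of $i$ distinct entries of $\xi$ has mean $\binom ji/\binom ri$. By (F3), $F$ is therefore a polynomial in $j$ of degree at most $D$.

Call the color $\pi(1)$ *marked*. When $j=1$, also mark $\pi(r+1),\dots,\pi(n)$. There are $m_j$ marked colors. For $j\ge1$, define
$$\omega_{j,b}=a_j\,1_{\{b\text{ is marked}\}}\,y_b^{-T},\qquad M_{j,b}=\mathbb E_j[\omega_{j,b}N(y_b,y)]\in\mathcal M_\sigma.$$
Whenever $\pi(i)$ is marked, the pair $(y_{\pi(i)},y)$ has the same law as $(z,y)$. Hence $\sum_bM_{j,b}=a_jm_jF(j)=nF(j)/a_j$. Applying (7) to the entries of $F$ gives
$$I=\frac1n\sum_{j=1}^rw_j\sum_{b=1}^nM_{j,b}.\tag{8}$$

**Step 4: comparison with the loss.** For each $j$, the variables $(\omega_{j,b})_{b\in[n]}$ are orthonormal. Indeed, a color is marked with probability $a_j^{-2}$, and distinct marked colors carry independent uniform values. Put $\rho_{j,b}=\mathbb E_j[\omega_{j,b}\rho(y)]$. Bessel's inequality gives
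$$\sum_b\|\rho_{j,b}\|^2\le\mathbb E_j\|\rho(y)\|^2.\tag{9}$$

By (F1) and Lemma 2, $\rho_{j,b}-M_{j,b}v_b\in Z_{\sigma,b}$. Moreover, $1/(p(1-p))\le r+3\le(1+\eta)r$. On the event of Lemma 3(ii), we therefore have, with $R=R_1$,
$$\|M_{j,b}\Pi\|_{(R)}\le(1+\eta)^2\sqrt r\,\|\rho_{j,b}\|.\tag{10}$$
If the model is exact, then $\rho_{j,b}=0$, and (10) holds with $R=R_0$ on the event of Lemma 3(i).

Multiply (8) on the right by $\Pi$. Using (1), (10), (9) and the Cauchy–Schwarz inequality, we get
$$d_0-rnR\le\|\Pi\|^2_{(rnR)}\le(1+\eta)^4\,\frac rn\Big(\sum_j|w_j|\sqrt{\mathbb E_j\|\rho\|^2}\Big)^2\le\frac{(1+\eta)^6}{\kappa}\cdot\frac{\sum_j|w_j|\,\mathbb E_j\|\rho\|^2}{\sum_j|w_j|}.$$
The last fraction is the loss under $\mathcal W^\star$, conditional on the coloring.

**Step 5: conclusion.** The event used above fails with probability at most $np^2\le\kappa^{-2}$, and $\mathbb E\,d_0=d/(\kappa+1)$. Averaging over colorings gives
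$$(1+\eta)^6\mathcal L_{\mathcal W^\star}(\theta)\ge(1-2/\kappa)d-\kappa^8R\ge(1-\eta)d-\kappa^8R.$$
In both parts of the proposition, $\mathcal L_{\mathcal W^\star}(\theta)\le(1-10\eta)d$. Since $(1+\eta)^6\le1+8\eta$, the left side is at most $(1-2\eta)d$. Hence $d\le\kappa^8R/\eta$.

Finally, $R_0\le\kappa^{O(1)}J$ and $R_1\le\kappa^{O(1)}J\log d$, while
$$J\le\kappa^{O(3^k)}(2H)^{L-k},\qquad\kappa\le51\cdot9^L/\varepsilon.$$
Substituting these bounds proves (i) and (ii). ∎

### A.6 Proof of Proposition 5

Put $x=\log d/\log H\ge2$ and $y=\log_3\log H$.

**Lower bound.** By Proposition 4(i), there is an absolute constant $C'\ge1$ such that an exact shared model satisfies
$$x\le\frac{C'L3^k}{\log H}+L-k\qquad\text{for all }0\le k<L.\tag{11}$$
Taking $k=0$ gives $L\ge(1-o(1))x$, which suffices if $x\ge y^2$.

Otherwise, we may assume $L\le x+y\le2y^2$. Then
$$k_0=\Big\lfloor\log_3\frac{\log H}{2C'L}\Big\rfloor\ge(1-o(1))y.$$
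For $k=\min(k_0,L-1)$, inequality (11) gives $x\le\frac12+L-k$. Since $x\ge2$, we cannot have $k=L-1$. Thus $k=k_0$ and $L\ge x+k_0-\frac12$.

**Building position codes.** A *table of size $q$* is a register that holds the $t$-th canonical vector of $\mathbb R^q$ at each position $t\le q$, and zero at later positions. We show that a table of size $q=2^b$ can be written by
$$\Lambda(b)\le\log_3b+O(\log\log4b)\tag{12}$$
causal shared layers with at most $q$ heads.

We first write the $b$ bits of $t-1$ at each position $t\le q$.

- If $b\le2$, we use one layer per bit. Its head has dot product $1$ and value $1$, and its encoding is diagonal and equal to that bit.
- If $b\ge3$, we first write a table of size $2^{\lceil\log_2b\rceil}$. We then use one head with dot product $1$ and this table as its value. For $t\le q$ and $t'\le b$, we let $P_{t,t'}$ be the bit of weight $2^{t'-1}$ in $t-1$. This encoding is causal, because a nonzero bit forces $t'\le2^{t'-1}\le t-1$.

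Each bit $\beta$ gives a one-hot vector $(1-\beta,\beta)$. Under the encoding $P_{t,t'}=1_{\{t=t'\le q\}}$, one layer can form the tensor product of three stored vectors $u,u',u''$. It uses one head for each pair $(i,j)$, with dot product $u_iu'_j$, which writes the value $u''$ to block $(i,j)$.

We merge the groups of bits three at a time, padding with the constant $1$ when needed. This produces the table in $\max(1,\lceil\log_3b\rceil)$ layers. A layer that produces groups of $b_1,b_2,\dots$ bits uses at most $\sum_i2^{b_i}\le2^b$ heads. Hence, for $b\ge3$,
$$\Lambda(b)\le\Lambda(\lceil\log_2b\rceil)+1+\lceil\log_3b\rceil.$$
This gives first $\Lambda(b)=O(\log2b)$, and then (12).

**Upper bound.** Let $q=2^b$ be the largest power of two with $q\le H-1$, so that $q\ge H/2$. Write a table of size $q$. With one more layer, copy $U^0_0$ from position $2$ to a new register at position $q+1$. Then run the construction of A.1 in base $q$, with $L'=\lceil\log(2d)/\log q\rceil$ layers, storing index $a$ at position $q+1+a$. Its last layer is already shared.

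To make a layer $\ell<L'$ shared, use the encoding $\sum_hP^{\ell,h}$. Give head $h$ the dot product $1_{\{a_\ell=h\}}$ at the query position $q+1+a$, where $a_\ell$ is digit $\ell$ of $a$. This recovers the attention matrix $P^{\ell,h}$.

It remains to supply the one-hot code of $a_\ell$. For $\ell=1$, a separate layer copies it from position $1+a_1$ of the table. For $\ell>1$, an extra head in layer $\ell-1$ copies it, through the additional entries $P_{q+1+a,\,1+a_\ell}=1$ for $0\le a<2d$. The two kinds of entries do not interfere, because the table vanishes at positions above $q$ and the data registers vanish at positions up to $q$.

The model has at most $q+1\le H$ heads and is exact for $T\ge q+2d$. Its depth is at most $\Lambda(b)+L'+2\le(1+o(1))(x+y)$. ∎

### A.7 Proof of Proposition 6

In the real basis $(x_j)$, the matrix $W$ has $4d$ entries that can be nonzero. Each has the form $W_{ij}=\langle f_{ij}|s_2\rangle$ for a fixed vector $f_{ij}$. Assign each such entry to one of the positions $2,\dots,4d+1$, and place $(1,f_{ij},x_i,x_j)$ in the bias at that position. Place $(1,0,0,0)$ at all other positions.

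1. In the first layer, each assigned position attends to position $2$, with query $f_{ij}$, key $s_2$ and value $1$. It receives $W_{ij}$.
2. In the second layer, it attends to itself, with dot product $W_{ij}$ and value $x_i$. It receives $W_{ij}x_i$.
3. In the third layer, position $T$ attends to all assigned positions, with query $s_T$, key $x_j$ and value $W_{ij}x_i$.

The output is $\sum_{i,j}W_{ij}\langle x_j|s_T\rangle x_i=Ws_T$. ∎
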